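# A short convergence proof for an adaptive finite-element trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of global convergence for the adaptive finite-element trust-region method of Antil, Baraldi, Khandelwal and Kouri for nonsmooth PDE-constrained optimization. The proof rests on two telescoping inequalities. The first replaces Powell's counting argument for unbounded model Hessians. The second replaces the crossing argument that turns a vanishing lower limit into a vanishing limit. A single stability estimate handles the PDE and removes the hypothesis that the discrete adjoints are bounded. We obtain every conclusion of the original theorem except one, namely that the *computed* stationarity measure tends to zero along the whole sequence. We show by example that this assertion is false as stated, and we prove a corrected version.

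**Keywords.** Trust Regions, Global Convergence, Nonsmooth Optimization, Adaptive Finite Elements

**Mathematics Subject Classification.** 49M37, 65K10, 65N30, 90C30

## 1 Introduction

This paper concerns problems of the form

$$
\min_{z\in\mathcal Z}\;\{F(z):=f(z)+\phi(z)\},\qquad f(z):=J(S(z),z). \tag{1}
$$

The control $z$ lies in a Hilbert space $\mathcal Z$, the function $J$ is smooth, $\phi$ is convex, and the state $u=S(z)$ is determined by a partial differential equation (PDE) $c(u,z)=0$.

Neither $f$ nor its gradient can be evaluated exactly, so a solver for (1) has to control the discretization error as it iterates. Ziems and Ulbrich [15] did so within sequential quadratic programming. Antil, Baraldi, Khandelwal and Kouri [2] treat nonsmooth $\phi$ by coupling an adaptive finite-element method (AFEM) to the inexact proximal trust-region method of [3]. Their main result, [2, Theorem 1], is proved by deriving two sets of state and adjoint estimates and then invoking the convergence theorems of [4]. Our purpose is to prove it directly.

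The established route to such convergence theorems has two stages, each of which treats many iterations at once. The first shows that the stationarity measure has lower limit zero. For unbounded model Hessians, it relies on a counting argument of Powell [11], which divides the indices according to the proportion of steps accepted so far and estimates a series separately on each part. This argument underlies [9, 13] and is quoted as a lemma in the recent work [12, Lemma 3.3]. The second stage passes to the full limit. It follows the iterates until the measure crosses between two thresholds, or until they leave a ball; see [7, Theorem 6.4.6], [10, Theorem 4.6] and, for the proximal setting, [1, Theorem 4.6].

We replace each stage by one inequality between consecutive iterations, namely (18) and (20) below. Inequality (18) uses the potential $w(1+\log(\Delta/w))$, where $\Delta$ is the trust-region radius and $w$ is its classical lower bound. Inequality (20) says that the squared stationarity measure cannot drop by more than a fixed multiple of the drop in $F$. No iterations are counted, no crossing times are constructed, and no trust-region result is quoted.

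Both devices have precedents. Potentials combining the objective with a power of the radius are used in [6, 8]. The unweighted logarithm of the radius is the usual means of counting rejected steps in complexity proofs, e.g., [1, Theorem 4.7]. Summing (20) gives the same kind of bound that [10] reaches by its ball argument. We have not seen the weighted logarithmic potential or the one-step inequality (20) used for these purposes. Our PDE estimate merges [2, Propositions 1 and 2], the second of which follows [14].

Section 2 contains the assumptions and two elementary estimates, and Section 3 records what is needed from the discretization. Section 4 states the algorithm and proves the theorem. The examples in Section 5 show that the one assertion of [2, Theorem 1] that we modify cannot be kept.

## 2 Preliminary Results

All spaces are real. We identify $\mathcal Z$ with its dual and omit subscripts on norms when the space is clear. The following is [2, Assumption 2], regrouped.

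**Assumption 1** (Problem Data).

1. $\mathcal Z$ is a Hilbert space, $\mathcal U$ is a Banach space, and $\mathcal V$ is a reflexive Banach space. The function $\phi:\mathcal Z\to(-\infty,+\infty]$ is proper, closed and convex. The maps $J:\mathcal U\times\mathcal Z\to\mathbb R$ and $c:\mathcal U\times\mathcal Z\to\mathcal V^*$ are of class $C^1$.
2. There are open convex sets $\mathcal N_{\mathcal U}\subseteq\mathcal U$ and $\mathcal N_{\mathcal Z}\supseteq\operatorname{dom}\phi$ such that, for each $z\in\mathcal N_{\mathcal Z}$, the equation $c(u,z)=0$ has exactly one solution $u=S(z)$ in $\mathcal N_{\mathcal U}$. On $\mathcal N:=\mathcal N_{\mathcal U}\times\mathcal N_{\mathcal Z}$, the function $J+\phi$ is bounded below.
3. There is $\sigma_0>0$ such that, for all $(u,z)\in\mathcal N$, $\bar u\in\mathcal N_{\mathcal U}$, $y\in\mathcal U$ and $v\in\mathcal V$,
$$
\Big\|\int_0^1c_u(u+s(\bar u-u),z)\,y\,\mathrm ds\Big\|\ge\sigma_0\|y\|,
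\qquad \|c_u(u,z)^*v\|\ge\sigma_0\|v\|. \tag{2}
$$
4. On $\mathcal N$, the derivatives $c_u,c_z,J_u,J_z$ are Lipschitz continuous, and $c_u,c_z,J_u$ are bounded in norm by a constant $\sigma_1$.

We denote the partial derivatives of the Lagrangian $\ell(u,z,\lambda):=J(u,z)+\langle c(u,z),\lambda\rangle$ with respect to $u$ and $z$ by

$$
\mathcal G(u,z,\lambda):=J_u(u,z)+c_u(u,z)^*\lambda,\qquad
g(u,z,\lambda):=J_z(u,z)+c_z(u,z)^*\lambda .
$$

By (2) with $\bar u=u$, the operator $c_u(u,z)$ is injective with closed range. The range is dense because $\mathcal V$ is reflexive and $c_u(u,z)^*$ is injective. Both operators are therefore isomorphisms. In particular, each $z\in\mathcal N_{\mathcal Z}$ has a unique adjoint $\lambda\in\mathcal V$ with $\mathcal G(S(z),z,\lambda)=0$, and $\|\lambda\|\le\sigma_1/\sigma_0$.

Perturbing the state, control and adjoint together gives the smoothness of $f$ and the residual error bounds at once.

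**Proposition 1.** *Under Assumption 1, $f$ is Fréchet differentiable on $\mathcal N_{\mathcal Z}$, and there is $L>0$ such that*

$$
|J(\bar u,z)-f(z)|\le L\|c(\bar u,z)\|, \tag{3}
$$

$$
\|g(\bar u,\bar z,\bar\lambda)-\nabla f(z)\|\le L\big(\|\bar z-z\|+\|c(\bar u,\bar z)\|+\|\mathcal G(\bar u,\bar z,\bar\lambda)\|\big) \tag{4}
$$

*for all $z\in\mathcal N_{\mathcal Z}$, $(\bar u,\bar z)\in\mathcal N$ and $\bar\lambda\in\mathcal V$. In particular, $\nabla f$ is $L$-Lipschitz on $\mathcal N_{\mathcal Z}$.*

*Proof.* Let $u=S(z)$, let $\lambda$ be the adjoint at $z$, and put $D:=\|\bar u-u\|+\|\bar z-z\|$. For $y=\bar u-u$, the integral in (2) equals $c(\bar u,z)$. Hence

$$
\sigma_0\|\bar u-u\|\le\|c(\bar u,z)\|\le\|c(\bar u,\bar z)\|+\sigma_1\|\bar z-z\|. \tag{5}
$$

Since $\|J_u\|\le\sigma_1$, this proves (3). If $\bar u=S(\bar z)$, then (5) gives $D=O(\|\bar z-z\|)$, and $\mathcal G(u,z,\lambda)=0$ gives

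$$
f(\bar z)-f(z)=\ell(\bar u,\bar z,\lambda)-\ell(u,z,\lambda)=\langle g(u,z,\lambda),\bar z-z\rangle+o(D).
$$

Thus $\nabla f(z)=g(u,z,\lambda)$.

Because $\|\lambda\|\le\sigma_1/\sigma_0$, the maps $\mathcal G(\cdot,\cdot,\lambda)$ and $g(\cdot,\cdot,\lambda)$ have a Lipschitz modulus $M$ on $\mathcal N$ that does not depend on $z$. For arbitrary $(\bar u,\bar z,\bar\lambda)$, it follows that

$$
\begin{aligned}
\sigma_0\|\bar\lambda-\lambda\|&\le\|\mathcal G(\bar u,\bar z,\bar\lambda)-\mathcal G(\bar u,\bar z,\lambda)\|\le\|\mathcal G(\bar u,\bar z,\bar\lambda)\|+MD,\\
\|g(\bar u,\bar z,\bar\lambda)-g(u,z,\lambda)\|&\le\sigma_1\|\bar\lambda-\lambda\|+MD.
\end{aligned}
$$

These bounds and (5) prove (4). For the last claim, take $\bar u$ and $\bar\lambda$ in (4) to be the exact state and adjoint at $\bar z$. ∎

For $t>0$, let $\operatorname{Prox}_{t\phi}(y)$ be the minimizer of $\phi+\frac1{2t}\|\cdot-y\|^2$. We use three standard facts [5]: the point $p=\operatorname{Prox}_{t\phi}(y)$ satisfies $(y-p)/t\in\partial\phi(p)$, the subdifferential $\partial\phi$ is monotone, and $\operatorname{Prox}_{t\phi}$ is nonexpansive. Stationarity for (1) is measured by

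$$
\Psi(z,t):=t^{-1}\|\operatorname{Prox}_{t\phi}(z-t\nabla f(z))-z\|.
$$

The next properties are well known (cf. [3, Lemma 2]). We include the proof for completeness.

**Proposition 2.** *Under Assumption 1, $\Psi(\cdot,t)$ is $(L+2/t)$-Lipschitz on $\mathcal N_{\mathcal Z}$, and*

$$
\Psi(z,t)\le\max\{1,s/t\}\,\Psi(z,s)\qquad\forall\,z\in\mathcal N_{\mathcal Z},\ s,t>0. \tag{6}
$$

*Proof.* The first claim follows from nonexpansivity and Proposition 1. For the second, write $\operatorname{Prox}_{t\phi}(z-t\nabla f(z))=z-tv_t$. Then $\|v_t\|=\Psi(z,t)$ and $v_t-\nabla f(z)\in\partial\phi(z-tv_t)$. Monotonicity and the Cauchy–Schwarz inequality give

$$
0\le\langle v_t-v_s,\,sv_s-tv_t\rangle\le(\|v_t\|-\|v_s\|)(s\|v_s\|-t\|v_t\|).
$$

Hence $\|v_t\|\le\|v_s\|$ or $t\|v_t\|\le s\|v_s\|$. ∎

## 3 Adaptive Finite Elements

At a control $z$, the method computes a state $u^h$ and an adjoint $\lambda^h$ in finite-element spaces $\mathcal U^h\subset\mathcal U$ and $\mathcal V^h\subset\mathcal V$, together with error estimators $\xi_c^h$ and $\xi_{\mathcal G}^h$. The discrete equations may be solved inexactly. We therefore add the algebraic residuals to the estimators and write

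$$
r_c:=\xi_c^h+\|c(u^h,z)\|_{(\mathcal V^h)^*},\qquad
r_{\mathcal G}:=\xi_{\mathcal G}^h+\|\mathcal G(u^h,z,\lambda^h)\|_{(\mathcal U^h)^*}.
$$

The estimators are assumed reliable in the sense of [2, (12)], that is,

$$
\|c(u^h,z)\|_{\mathcal V^*}\le\kappa_{\rm rel}\,r_c,\qquad
\|\mathcal G(u^h,z,\lambda^h)\|_{\mathcal U^*}\le\kappa_{\rm rel}\,r_{\mathcal G}. \tag{7}
$$

It is understood that one constant $\kappa_{\rm rel}$ serves for the whole run and that the computed states lie in $\mathcal N_{\mathcal U}$. The proof in [2] uses both conventions when it applies [2, Proposition 2 and (12)] to the computed states. Proposition 1 with $\bar z=z$ now yields

$$
|J(u^h,z)-f(z)|\le L\kappa_{\rm rel}\,r_c,\qquad
\|g(u^h,z,\lambda^h)-\nabla f(z)\|\le L\kappa_{\rm rel}(r_c+r_{\mathcal G}). \tag{8}
$$

The routines [2, Algorithms 1 and 2] solve, estimate, mark and refine until the estimators and algebraic residuals are at most a requested tolerance, which is capped by a fixed $\tau_{\max}$. Only their exit tests enter the analysis.

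## 4 Trust-Region Algorithm

Iteration $k$ starts from $z_k\in\operatorname{dom}\phi$ and a radius $\Delta_k>0$. An approximate gradient $g_k$, a bounded self-adjoint operator $B_k$ and a parameter $t_k>0$ define the model and the computed stationarity measure,

$$
\begin{aligned}
m_k(z)&:=\tfrac12\langle B_k(z-z_k),z-z_k\rangle+\langle g_k,z-z_k\rangle+\phi(z),\\
\Psi_k&:=t_k^{-1}\|\operatorname{Prox}_{t_k\phi}(z_k-t_kg_k)-z_k\|.
\end{aligned}
$$

For fixed $\kappa_{\rm rad},\kappa_{\rm fcd}>0$, the trial point $z_k^+$ must satisfy

$$
\begin{gathered}
\|z_k^+-z_k\|\le\kappa_{\rm rad}\Delta_k,\\
\mathrm{pred}_k:=m_k(z_k)-m_k(z_k^+)\ge\kappa_{\rm fcd}\Psi_k\min\Big\{\Delta_k,\frac{\Psi_k}{1+\|B_k\|}\Big\}.
\end{gathered} \tag{9}
$$

In particular, $z_k^+\in\operatorname{dom}\phi$. The actual reduction is $\mathrm{ared}_k:=F(z_k)-F(z_k^+)$. The computed reduction $\mathrm{cred}_k$ is the same difference with the two exact states replaced by computed ones. We list [2, Algorithm 4] below, with the inner loops represented by what they guarantee on exit.

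> **Algorithm 1** (Trust-region AFEM method of [2]).
>
> **Require:** $z_0\in\operatorname{dom}\phi$, $\Delta_0>0$, $0<\eta_1<\eta_2<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$, $j\in(0,1)$, positive constants $\eta,\bar\kappa_{\rm val},\bar\kappa_{\rm der}$, and positive numbers $\epsilon_k\to0$ (see [2, Condition 1]).
>
> For $k=0,1,2,\dots$
>
> 1. **Model.** Starting from the tolerance $\bar\kappa_{\rm der}\Delta_k$, compute $u^h$, $\lambda^h$ and $g_k=g(u^h,z_k,\lambda^h)$ by AFEM, updating the tolerance until $r_c+r_{\mathcal G}\le\bar\kappa_{\rm der}\min\{\Psi_k,\Delta_k\}$. Choose $B_k$.
> 2. **Step.** Compute $z_k^+$ satisfying (9).
> 3. **Ratio.** Compute states at $z_k$ and $z_k^+$, each with $r_c\le2\bar\kappa_{\rm val}[\eta\min\{\mathrm{pred}_k,\epsilon_k\}]^{1/j}$. Set $\rho_k:=\mathrm{cred}_k/\mathrm{pred}_k$.
> 4. **Update.** If $\rho_k<\eta_1$, *reject*: set $z_{k+1}=z_k$ and choose $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$. Otherwise *accept*: set $z_{k+1}=z_k^+$, and choose $\Delta_{k+1}\in[\gamma_2\Delta_k,\Delta_k]$ if $\rho_k<\eta_2$ and $\Delta_{k+1}\in[\Delta_k,\gamma_3\Delta_k]$ if $\rho_k\ge\eta_2$.

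As in [2], we study an infinite run, so the inner loops terminate and $\mathrm{pred}_k>0$. Since $\min\{\mathrm{pred}_k,\epsilon_k\}^{1/j}\le\epsilon_k^{1/j-1}\mathrm{pred}_k$, step 3 and (8) imply

$$
\rho_k-\frac{\mathrm{ared}_k}{\mathrm{pred}_k}\to0. \tag{10}
$$

With $\kappa_{\rm der}:=L\kappa_{\rm rel}\bar\kappa_{\rm der}$, nonexpansivity, step 1 and (8) imply

$$
|\Psi_k-\Psi(z_k,t_k)|\le e_k:=\|g_k-\nabla f(z_k)\|\le\kappa_{\rm der}\min\{\Psi_k,\Delta_k\}. \tag{11}
$$

The discretization plays no further role.

**Theorem 1** (Convergence of Algorithm 1). *Let Assumption 1 hold, let the discretization be as in Section 3, and let $\{z_k\}$ be generated by Algorithm 1. Suppose that*

$$
\sum_{k=1}^\infty\frac1{b_k}=+\infty,\qquad b_k:=1+\max_{1\le i\le k}\|B_i\|. \tag{12}
$$

*Then the following statements hold, each retaining the hypotheses of the preceding ones.*

*(i) $\liminf_k\Psi_k=0$ and $\liminf_k\Psi(z_k,t_k)=0$.*

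*(ii) If $t_k\le t_{\max}$ for all $k$, then $\liminf_k\Psi(z_k,t)=0$ for every $t>0$.*

*(iii) If $\sup_k\|B_k\|<\infty$, then $\lim_k\Psi(z_k,t)=0$ for every $t>0$.*

*(iv) If $t_k\ge t_{\min}>0$ for all $k$, then $\Psi_k\to0$ along the accepted iterations. Along the whole sequence, $\Psi_k\to0$ if and only if $e_k\to0$, and both hold whenever $\kappa_{\rm der}<1$.*

*Proof.* By (10), there is $K\ge1$ such that

$$
\Big|\rho_k-\frac{\mathrm{ared}_k}{\mathrm{pred}_k}\Big|\le\tfrac12\min\{\eta_1,1-\eta_2\}\qquad\forall\,k\ge K. \tag{13}
$$

We consider only $k\ge K$. Put $d_k:=F(z_k)-F(z_{k+1})$ and $\kappa:=\eta_1\kappa_{\rm fcd}/2$. A rejected step has $d_k=0$. By (9) and (13), an accepted step has

$$
d_k\ge\tfrac12\eta_1\,\mathrm{pred}_k\ge\kappa\,\Psi_k\min\{\Delta_k,\Psi_k/b_k\}. \tag{14}
$$

Thus $d_k\ge0$, and $\sum_kd_k<\infty$ because $F$ is bounded below.

*(i)* Suppose to the contrary that, after enlarging $K$, we have $\Psi_k\ge\omega>0$ for all $k\ge K$. We begin with the classical lower bound on the radius. The function $\phi$ cancels in $\mathrm{ared}_k-\mathrm{pred}_k$. Hence the Lipschitz continuity of $\nabla f$, (9) and (11) give

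$$
|\mathrm{ared}_k-\mathrm{pred}_k|\le e_k\|z_k^+-z_k\|+\tfrac12(L+\|B_k\|)\|z_k^+-z_k\|^2\le C\,b_k\Delta_k^2, \tag{15}
$$

with $C$ independent of $k$. Let

$$
\delta:=\min\Big\{\omega,\ \frac{(1-\eta_2)\kappa_{\rm fcd}\,\omega}{2C},\ b_K\Delta_K\Big\},\qquad w_k:=\frac{\gamma_1\delta}{b_k}.
$$

If $b_k\Delta_k\le\delta$, then $\mathrm{pred}_k\ge\kappa_{\rm fcd}\,\omega\Delta_k$, so (13) and (15) give $\rho_k\ge\eta_2$ and $\Delta_{k+1}\ge\Delta_k$. Otherwise, $\Delta_{k+1}\ge\gamma_1\Delta_k\ge w_k$. Since $\Delta_K\ge w_K$ and $w_k$ is nonincreasing, induction shows that

$$
\Delta_{k+1}\ge w_k\ge w_{k+1}\qquad\forall\,k\ge K. \tag{16}
$$

Now define the potential

$$
P_k:=w_k\Big(1+\log\frac{\Delta_k}{w_k}\Big)\ge0 .
$$

The function $w\mapsto w(1+\log(\Delta/w))$ has derivative $\log(\Delta/w)$, so it increases on $(0,\Delta]$. By (16),

$$
P_{k+1}\le w_k\Big(1+\log\frac{\Delta_{k+1}}{w_k}\Big)=P_k+w_k\log\frac{\Delta_{k+1}}{\Delta_k}. \tag{17}
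$$

A rejected step has $\Delta_{k+1}/\Delta_k\le\gamma_2$. An accepted step has $\Delta_{k+1}/\Delta_k\le\gamma_3$ and, by (14), $d_k\ge\kappa\omega w_k$. In both cases, (17) gives

$$
w_k\log\frac1{\gamma_2}\le P_k-P_{k+1}+\frac{\log(\gamma_3/\gamma_2)}{\kappa\omega}\,d_k. \tag{18}
$$

Summing over $k$ yields $\sum_kw_k<\infty$, which contradicts (12). Hence $\liminf_k\Psi_k=0$. The second claim follows because $\Psi(z_k,t_k)\le(1+\kappa_{\rm der})\Psi_k$ by (11).

*(ii)* Fix $t>0$. By (6) and (11),

$$
\chi_k:=\frac{\Psi(z_k,t)}{(1+\kappa_{\rm der})\max\{1,t_{\max}/t\}}\le\Psi_k, \tag{19}
$$

so $\liminf_k\chi_k=0$.

*(iii)* At an accepted step, Proposition 2, (9), (19) and (14) give

$$
\chi_k^2-\chi_{k+1}^2\le2\chi_k(\chi_k-\chi_{k+1})\le2\Psi_k\min\{(L+2/t)\kappa_{\rm rad}\Delta_k,\ \Psi_k\}\le C'd_k, \tag{20}
$$

where $C'$ is independent of $k$ because $b_k$ is bounded. At a rejected step, both ends of (20) vanish. Summing from $k$ to $n-1$ and taking the lower limit in $n$, we obtain

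$$
\chi_k^2\le\liminf_{n\to\infty}\chi_n^2+C'\sum_{i\ge k}d_i=C'\sum_{i\ge k}d_i\longrightarrow0\qquad(k\to\infty).
$$

*(iv)* By (6) and (iii), $\Psi(z_k,t_k)\le\Psi(z_k,t_{\min})\to0$. Thus (11) gives

$$
\Psi_k\le e_k+o(1)\qquad\text{and}\qquad e_k\le\kappa_{\rm der}\Psi_k,
$$

which proves the claims about the whole sequence. At accepted steps, (11) and (14) give $e_k^2\le\kappa_{\rm der}^2b_kd_k/\kappa\to0$, and so $\Psi_k\to0$ along them. ∎

Statements (i)–(iii) are conclusions of [2, Theorem 1], obtained here without its bound on the discrete adjoints. That bound is unnecessary because Proposition 1 applies the Lipschitz estimates at the exact adjoint, which is bounded a priori.

The only other conclusion of [2, Theorem 1] is that $\Psi_k\to0$ under the hypotheses of (iii). Section 5 disproves this, and (iv) takes its place. The condition $\kappa_{\rm der}<1$ in (iv) holds when the user parameter $\bar\kappa_{\rm der}$ is small enough. The correction does not affect finite termination under a stopping test $\Psi_k\le\varepsilon$, which needs only (i).

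## 5 Examples

All examples use one PDE. Let $\mathcal U=\mathcal V=H^1(0,1)$ and $\mathcal Z=\mathbb R$. For $\alpha\in\{0,1\}$, set

$$
\langle c(u,z),v\rangle:=\int_0^1\big(u'v'+(u-z)v\big)\,\mathrm dx,\qquad J(u,z):=\frac\alpha2z^2 .
$$

Then $S(z)$ is the constant function $z$, $f(z)=\alpha z^2/2$, the exact adjoint is zero, and $g(u,z,\lambda)=\alpha z-\int_0^1\lambda\,\mathrm dx$. For $\phi=0$ or $\phi=|\cdot|$, Assumption 1 holds on the whole space with $\sigma_0=\sigma_1=1$, and Proposition 1 holds with $L=1$.

We use continuous piecewise linear elements on any mesh. The state and adjoint residuals have Riesz representers $u^h-z$ and $\lambda^h$, which lie in the finite-element space. Their discrete and continuous dual norms therefore agree, and (7) holds with $\xi_c^h=\xi_{\mathcal G}^h=0$ and $\kappa_{\rm rel}=1$. States are always computed exactly, so $\mathrm{cred}_k=\mathrm{ared}_k$. We take

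$$
\eta_1=\gamma_1=\tfrac14,\quad \gamma_2=\kappa_{\rm fcd}=\tfrac12,\quad \eta_2=\tfrac34,\quad \gamma_3=2,\quad \kappa_{\rm rad}=\bar\kappa_{\rm der}=\tau_{\max}=1 .
$$

In particular, $\kappa_{\rm der}=1$. The remaining parameters are immaterial.

### 5.1 Inexact Adjoint Solves

Let $\alpha=1$, $\phi=0$, $B_k=2$, $t_k=1/2$, $z_0=1/4$ and $\Delta_0=1$. Then $\Psi_k=|g_k|$. We always take the model minimizer $z_k^+=z_k-g_k/2$, so $t_k$ is also the Cauchy step length. Since $\mathrm{pred}_k=\Psi_k^2/4$, the decrease condition in (9) holds. The run alternates between two kinds of iteration, which preserve $0<z_k\le1/4$.

- For even $k$, we have $\Delta_k=1$, and the adjoint solver returns the constant $\lambda^h=z_k-1$. Then $g_k=\Psi_k=1$. The residual $1-z_k<1$ meets both the initial tolerance and the exit test of step 1. The step has length $1/2$ and $\mathrm{ared}_k=z_k/2-1/8\le0$. It is rejected, and we set $\Delta_{k+1}=1/2$.
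- For odd $k$, the solver returns $\lambda^h=0$. Then $g_k=z_k$, $z_k^+=z_k/2$ and $\rho_k=3/2$. The step is accepted, and we set $\Delta_{k+1}=1$.

The discrete adjoints are bounded, and $B_k$ and $t_k$ are constant. Every hypothesis of [2, Theorem 1] thus holds, yet $\Psi_k=1$ for all even $k$. The example also shows that $\kappa_{\rm der}<1$ cannot be relaxed to $\kappa_{\rm der}\le1$ in Theorem 1(iv).

### 5.2 Degenerate Proximal Parameters

The lower bound on $t_k$ in (iv) cannot be dropped, even with exact solves. Let $\alpha=0$, $\phi=|\cdot|$ and $\lambda^h=0$. Then $g_k=e_k=0$, and $\Psi_k=\min\{1,z_k/t_k\}$ when $z_k>0$. Take $B_k=-1$, $z_0=1$ and $\Delta_0=2$.

- For even $k$, we have $\Delta_k=2z_k$. Choose $t_k=1$ and $z_k^+=-z_k$. Then $\Psi_k=z_k$, $\mathrm{pred}_k=2z_k^2$ and $\mathrm{ared}_k=0$. The step is rejected, and we set $\Delta_{k+1}=z_k/2$.
- For odd $k$, choose $t_k=z_k/2$ and $z_k^+=z_k/2$. Then $\Psi_k=1$, $\mathrm{pred}_k=z_k/2+z_k^2/8$ and $\rho_k=(1+z_k/4)^{-1}\ge4/5$. The step is accepted, and we set $\Delta_{k+1}=2\Delta_k=2z_{k+1}$.

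Both steps satisfy (9), and $\Psi_k=1$ at every accepted iteration.

Finally, the upper bound on $t_k$ has to be retained in (iii), so the hypotheses of [2, Theorem 1] must also be read cumulatively. For the same problem, take $B_k=0$, $\Delta_k=1$, $t_k=2^{k+1}$ and $z_k=1+2^{-k}$, with $z_k^+=z_{k+1}$. Then $\Psi_k\le2^{-k}$ and $\mathrm{pred}_k=\mathrm{ared}_k=2^{-k-1}$. Every step satisfies (9) and is accepted, but $\Psi(z_k,1)=1$ for all $k$.
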